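# Empirical Concentration over All Sets: Distribution-Free Rates for Intrinsic Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentration function of a data distribution limits the adversarial robustness of every imperfect classifier. Mahloujifar, Zhang, Mahmoody and Evans (2019) showed that it can be estimated consistently by searching over slowly growing collections of sets, but gave no rate. We show that no restriction on the sets is needed, and we identify the optimal exponent of convergence. For every distribution on $[0,1]^n$, the concentration function of $m$ samples has error $O(m^{-1/n})$ under $\ell_\infty$ ($n\ge3$) and $O(m^{-2/(n+1)})$ under $\ell_2$ ($n\ge4$), on average over the risk level and the perturbation strength. The same procedure finds error regions that are optimal up to this error. These rates are minimax optimal up to a constant for finding error regions, and up to a logarithmic factor for estimating the function. Averaging cannot be avoided: at a single perturbation strength, no estimator converges uniformly over distributions. The results cover every $\ell_p$ norm, and the upper bounds extend to general metric spaces.

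## 1 Introduction

Accurate classifiers can often be fooled by small changes to their inputs (Szegedy et al., 2014). One possible cause is the geometry of the data. If every set of noticeable probability lies close to most inputs, then every classifier with noticeable error is vulnerable (Gilmer et al., 2018; Mahloujifar et al., 2019a).

To test this explanation, one has to estimate the concentration function from samples. Mahloujifar et al. (2019b) do so by minimizing the empirical measure of the expansion over a collection of simple sets, and they prove convergence as the collection and the sample grow. Their theorem does not bound what is lost by restricting the search. This leaves a basic question: *how accurately can the true concentration function be measured from $m$ samples?*

**Contributions.** We prove a finite-sample bound for the true concentration function (Theorem 3.4). It holds for every distribution, including those with atoms or singular parts. The estimator has no complexity parameter, and it also returns polynomially many error regions that nearly attain the concentration function. We then prove lower bounds against all procedures (Section 4). On $[0,1]^n$, the worst-case averaged errors are as follows.

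| Metric | Upper bound, both tasks | Lower bound, finding regions | Lower bound, estimating the value |
|---|---|---|---|
| $\ell_\infty$, $n\ge3$ | $m^{-1/n}$ | $m^{-1/n}$ | $(m\log m)^{-1/n}$ |
| $\ell_p$, $2\le p<\infty$, $n\ge4$ | $m^{-2/(n+1)}$ | $m^{-2/(n+1)}$ | $(m\log m)^{-2/(n+1)}$ |
| $\ell_p$, $1\le p<2$, $n\ge3$ | $m^{-p/(n-1+p)}$ | $m^{-p/(n-1+p)}$ | $(m\log m)^{-p/(n-1+p)}$ |

We also give rates at individual parameter values (Theorem 3.6), and an estimator that is consistent on every Polish space without the four conditions of the earlier theorem (Theorem 3.7).

**Related Work.** The closest work after Mahloujifar et al. (2019b) is that of Prescott et al. (2021), who search over half spaces. Their finite-sample bound is relative to the best half space, which is optimal for certain Gaussian distributions but not in general. Zhang and Evans (2022) add label uncertainty to the problem. We know of no earlier minimax analysis of the unrestricted concentration function.

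Pestov (2008) proved that a sample converges to the underlying space in Gromov's observable distance, with a bound in terms of covering numbers. Ozawa and Shioya (2014) proved limit formulas for the related separation distance. Theorem 3.7 is an elementary result in this spirit. Comparing the measures themselves does not give our rates: the Prokhorov distance, for example, leads to the exponent $1/(n+2)$ (Dudley, 1969).

Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal adversarial risk of a two-class problem through optimal transport. Jog (2020) bounds the sample complexity of estimating it for Gaussian-smoothed distributions. Kim and Kwon (2026) obtain limit theorems and sample bounds after replacing the hard perturbation budget by a regular cost. Corollary 3.8 treats the hard budget without smoothing.

Several of our tools are borrowed. Chaining over classes of sets is classical when brackets of small *measure* are available (Dudley, 1999; Han, 2021). Walther (1997) estimated minimum volume sets using unions of balls, under assumptions on the density. Passing from arbitrary sets to expansions, and then to convex functions, parallels the use of $c$-transforms in empirical optimal transport (Manole and Niles-Weed, 2021; Hundrieser et al., 2022). Our moment-matching priors follow Wu and Yang (2019), after Valiant and Valiant (2011). Niles-Weed and Rigollet (2022) obtain a lower bound with a similar logarithm for Wasserstein distances. The new ingredients are a chaining inequality that needs no control on the measure of the brackets (Theorem 3.2), and distributions that are hard at all strengths in an interval simultaneously (Lemma B.1).

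**Notation.** Throughout, $(\mathcal X,d)$ is a complete separable metric space and $\mu$ is a Borel probability measure on it. The sample $S$ consists of $m\ge2$ i.i.d. points from $\mu$, with empirical measure $\hat\mu$. The $\epsilon$-expansion of a set $E$ is $E_\epsilon=\{x:\exists y\in E,\ d(x,y)\le\epsilon\}$, which is empty for $\epsilon<0$. Expansions of Borel sets are analytic, and we measure them with the completion of $\mu$. We write $x_+=\max(x,0)$, and we fix an interval $I=[\epsilon_0,\epsilon_1]$ of perturbation strengths with $0<\epsilon_0<\epsilon_1$.

## 2 Robustness and the Concentration Function

A classifier that disagrees with the ground truth exactly on $E$ has risk $\mu(E)$ and adversarial risk $\mu(E_\epsilon)$. The best trade-off between the two is described by the following function.

**Definition 2.1 (Concentration Function).** For a collection $\mathcal G$ of Borel sets, let
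$$h(\mu,\alpha,\epsilon,\mathcal G)=\inf\{\mu(E_\epsilon):E\in\mathcal G,\ \mu(E)\ge\alpha\},$$
with $\inf\emptyset=1$. We omit $\mathcal G$ when it contains all Borel sets. As functions of $(\alpha,\epsilon)$, we abbreviate
$$h=h(\mu,\cdot,\cdot),\qquad \hat h=h(\hat\mu,\cdot,\cdot),\qquad h_{\mathcal G}=h(\mu,\cdot,\cdot,\mathcal G).$$

The *intrinsic robustness* of classifiers with risk at least $\alpha$ is $1-h(\alpha,\epsilon)$. The infimum defining $\hat h$ is attained by a subset of $S$. The result we improve is the following.

**Theorem 2.2 (Mahloujifar et al., 2019b, Theorem 3.5).** *Let $h(\cdot,\epsilon)$ be locally continuous at $\alpha$. For $T\in\mathbb N$, let $\mathcal G(T)$ be a collection of sets and $\hat\mu_T$ the empirical measure of $m(T)$ samples. Let $\phi^T$ and $\phi^T_\epsilon$ be distribution-free bounds on the probability that $\hat\mu_T$ deviates from $\mu$ by at least $\delta(T)$ on some member of $\mathcal G(T)$, and on the $\epsilon$-expansion of some member, respectively. Suppose that*

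1. *$\sum_T\phi^T<\infty$,*
2. *$\sum_T\phi^T_\epsilon<\infty$,*
3. *$\delta(T)\to0$,*
4. *$h_{\mathcal G(T)}(\alpha,\epsilon)\to h(\alpha,\epsilon)$.*

*Then $h(\hat\mu_T,\alpha,\epsilon,\mathcal G(T))\to h(\alpha,\epsilon)$ with probability 1.*

Theorem 4.3 will show that at a fixed $(\alpha,\epsilon)$ no rate holds uniformly in $\mu$. We therefore state uniform guarantees for the whole function, in the norm
$$\|f\|_I=\int_I\int_0^1|f(\alpha,\epsilon)|\,d\alpha\,d\epsilon .$$

We study two tasks. To *estimate the value* is to output a function $\tilde h$ with small $\|\tilde h-h\|_I$. To *find error regions* is to output a short list $\mathcal G$ of sets with small $\|h_{\mathcal G}-h\|_I$. The second task models the experiments of Mahloujifar et al. (2019b) and Prescott et al. (2021), in which regions are built from training data and then evaluated on test data.

## 3 Measuring Concentration over All Sets

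There are two obstacles to using $\hat h$ itself as the estimator.

1. The empirical measure does not converge uniformly over all sets.
2. Even a regular set may have most of the mass of $\mu$ next to its boundary, so geometric approximation need not give approximation in measure.

The first is removed by symmetry. If $B$ is the complement of $E_\epsilon$, then $E$ can be enlarged to the complement of $B_\epsilon$ without changing its expansion. Thus only the complexity of *expansions* matters. For the second, we show that mass near the boundary can be paid for by a small random decrease of the radius. Since $h$ is monotone and bounded, such a decrease costs little on average over $\epsilon$.

**Definition 3.1 (Expansion Exponent).** The space $\mathcal X$ has *expansion exponent* $a>0$ on $I$, with constant $C_0$, if for every $\gamma\in(0,\epsilon_1]$ there is a collection $\mathcal D(\gamma)$ of Borel sets such that:

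- $\log|\mathcal D(\gamma)|\le C_0\gamma^{-a}$;
- for every Borel $E$ and every $\epsilon\in I$, some $D\in\mathcal D(\gamma)$ satisfies $E_{\epsilon-\gamma}\subseteq D\subseteq E_\epsilon$.

The associated rate is
$$\eta_m=\begin{cases}m^{-1/2}&a<1,\\ m^{-1/2}\log m&a=1,\\ m^{-1/(a+1)}&a>1.\end{cases}$$

This definition involves only the metric. The next theorem, proved in Appendix A.1, turns it into a statement about every distribution.

**Theorem 3.2 (Generalization of Expansions).** *Suppose $\mathcal X$ has expansion exponent $a$ on $I$. There is a finitely supported random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C\eta_m$, whose law depends only on $a$, $I$ and $\lfloor\log_2m\rfloor$, for which the following holds. For every $\mu$ there is a function $\xi=\xi(S)\ge0$ such that*
$$\hat\mu(E_\epsilon)\ \ge\ \mathbb E_\Gamma\,\mu(E_{\epsilon-\Gamma})-\xi\qquad\text{for all Borel }E\text{ and all }\epsilon\in I,\tag{1}$$
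*and $\Pr[\xi>C(\eta_m+x/\sqrt m)]\le e^{-x}$ for all $x\ge0$. The constant $C$ depends only on $a$, $C_0$ and $I$.*

We now describe the error regions returned by the procedure.

**Definition 3.3 (Learned Collection).** Let $\tau=(\epsilon_1-\epsilon_0)/m$, and call $\epsilon_0,\epsilon_0+\tau,\dots,\epsilon_1$ the grid. For $k\in\{0,\dots,m\}$ and a grid point $r$, let $B(k,r)\subseteq S$ minimize $\hat\mu(B_r)$ subject to $\hat\mu(B)\ge k/m$, with ties broken by a fixed rule. Define
$$\hat{\mathcal G}=\{\mathcal X\setminus B(k,r)_{r'}:\ 0\le k\le m,\ \ r,r'\text{ in the grid}\}.$$

This collection has at most $(m+1)^3$ members. Our main theorem, proved in Appendix A.2, covers both tasks.

**Theorem 3.4.** *Suppose $\mathcal X$ has expansion exponent $a$ on $I$. Then for every $\mu$ and every $m\ge2$,*
$$\mathbb E\|\hat h-h\|_I\le C\eta_m\qquad\text{and}\qquad\mathbb E\|h_{\hat{\mathcal G}}-h\|_I\le C\eta_m,$$
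*where $C$ depends only on $a$, $C_0$ and $I$.*

**Remark 3.5.** The estimator does not use $a$, and it adapts to the support of $\mu$, since neither $h$ nor $\hat h$ changes when $\mathcal X$ is replaced by that support. Suppose the support can be partitioned into $O(\gamma^{-b})$ Borel pieces of diameter at most $\gamma$, for every $\gamma\le\epsilon_1$. The union of the pieces meeting $E_{\epsilon-\gamma}$ lies in $E_\epsilon$. Hence the bound on $\hat h$ holds with $a=b$, whatever the ambient dimension.

For a fixed distribution, the rate also holds at individual parameter values. The proof is in Appendix A.3.

**Theorem 3.6.** *Suppose $\mathcal X$ has expansion exponent $a$ on $I$, and fix any $\mu$.*

1. *For Lebesgue-almost every $(\alpha,\epsilon)\in[0,1]\times I$, with probability 1,
$|\hat h(\alpha,\epsilon)-h(\alpha,\epsilon)|=O(\eta_m\log^3m)$.*
2. *At every interior point of $[0,1]\times I$ where $h$ is differentiable and $\partial_\alpha h>0$,
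$\mathbb E|\hat h(\alpha,\epsilon)-h(\alpha,\epsilon)|=O(\eta_m)$.*

*The implied constants may depend on $\mu$, $\alpha$ and $\epsilon$.*

If only consistency is wanted, a data-driven increase of the radius handles every $\epsilon$ and needs no expansion exponent. Of the hypotheses of Theorem 2.2, only continuity remains. See Appendix A.4 for the proof.

**Theorem 3.7.** *Let $Z$ consist of the first $\lceil\sqrt m\rceil$ sample points, and let $\hat\gamma=\min\{\gamma\ge0:\hat\mu(Z_\gamma)\ge1-\gamma\}$. For every $\mu$, every $\epsilon\ge0$, and every $\alpha\in(0,1)$ at which $h(\cdot,\epsilon)$ is continuous,*
$$\hat h(\alpha,\epsilon+4\hat\gamma)\to h(\alpha,\epsilon)\quad\text{with probability }1.$$

Theorem 3.2 also applies to the optimal adversarial risk for two equally likely classes with distributions $\mu_0$ and $\mu_1$,
$$\mathrm{Opt}(\epsilon)=\inf_{E\text{ Borel}}\tfrac12\big[\mu_0(E_\epsilon)+\mu_1((\mathcal X\setminus E)_\epsilon)\big].$$
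Let $\widehat{\mathrm{Opt}}$ be the same quantity for the empirical measures of $m$ samples from each class. The following is proved in Appendix A.5.

**Corollary 3.8.** *If $\mathcal X$ has expansion exponent $a$ on $I$, then $\mathbb E\int_I|\widehat{\mathrm{Opt}}-\mathrm{Opt}|\,d\epsilon\le C\eta_m$, uniformly in $\mu_0,\mu_1$. For each pair $\mu_0,\mu_1$ and almost every $\epsilon\in I$, we have $\mathbb E|\widehat{\mathrm{Opt}}(\epsilon)-\mathrm{Opt}(\epsilon)|=O(\eta_m)$.*

### 3.1 Special Case of $\ell_\infty$

On the cube, Remark 3.5 gives $a=n$. One dimension can be saved, because an expansion is determined by its boundary.

**Theorem 3.9.** *For $n\ge2$, the space $([0,1]^n,\ell_\infty)$ has expansion exponent $n-1$ on every $I$. Hence Theorem 3.4 holds with $\eta_m=m^{-1/n}$ for $n\ge3$, and with $\eta_m=m^{-1/2}\log m$ for $n=2$.*

### 3.2 Special Case of $\ell_2$ and Other $\ell_p$ Norms

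When the unit ball is smooth, the boundary of an expansion satisfies a one-sided smoothness bound. This lowers the exponent further.

**Theorem 3.10.** *For $n\ge2$ and $1\le p<\infty$, the space $([0,1]^n,\ell_p)$ has expansion exponent $(n-1)/\min(p,2)$ on every $I$. For $\ell_2$, Theorem 3.4 therefore holds with $\eta_m=m^{-2/(n+1)}$ for $n\ge4$, with $m^{-1/2}\log m$ for $n=3$, and with $m^{-1/2}$ for $n=2$.*

Both theorems are proved in Appendix A.6.

## 4 Limits on Measuring Concentration

In this section $\mathcal X=([0,1]^n,\ell_p)$ with $n\ge2$ and $1\le p\le\infty$, and we assume $\epsilon_0<1$. Put
$$s=\begin{cases}\min(p,2)&p<\infty,\\1&p=\infty,\end{cases}\qquad a=\frac{n-1}{s}.\tag{2}$$
Procedures are measurable, may be randomized, and have unlimited computation. The constant $c>0$ depends only on $n$, $p$ and $I$, and each statement holds for all sufficiently large $m$. The proofs are in Appendix B.

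**Theorem 4.1 (Finding Error Regions).** *For every procedure that maps $m$ samples to a collection $\mathcal G$ of at most $\exp(c\,m^{a/(a+1)})$ Borel sets, there is a distribution $\mu$ with*
$$\mathbb E\|h_{\mathcal G}-h\|_I\ge c\,m^{-1/(a+1)}.$$

For $a>1$ this matches Theorem 3.4. In the worst case, no choice of rectangles, balls, half spaces or neural networks improves on $\hat{\mathcal G}$ by more than a constant factor.

**Theorem 4.2 (Estimating the Value).** *For every estimator $\tilde h$ there is a distribution $\mu$ with*
$$\mathbb E\|\tilde h-h\|_I\ge c\max\{m^{-1/2},\ (m\log m)^{-1/(a+1)}\}.$$

This matches Theorem 3.4 up to a constant for $a<1$, up to $\log m$ for $a=1$, and up to $(\log m)^{1/(a+1)}$ for $a>1$. The last theorem explains why we average over $\epsilon$.

**Theorem 4.3 (A Single Perturbation Strength).** *Fix $\epsilon\in(0,1)$ and $\alpha\in[0.6,0.65]$. For every estimator $\tilde h$ there is a distribution $\mu$ with*
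$$\Pr\big[\,|\tilde h(\alpha,\epsilon)-h(\alpha,\epsilon)|\ge1/2000\,\big]\ge1/3.$$

## 5 Conclusion

Concentration can be measured over all sets, for every distribution on the cube, at a rate determined by the dimension and the smoothness of the norm. When $a>1$, which includes every $\ell_p$ norm for $n\ge4$, this rate is optimal for finding robust error regions. For estimating the value we determine the exponent but leave a logarithmic gap when $a\ge1$.

Our guarantees are statistical. We give no efficient algorithm for $\hat h$, and the closely related separation distance is NP-hard to compute in general finite metric spaces (Pestov, 2008). The lower bounds are worst-case. They do not show that existing estimates for image benchmarks are inaccurate, but they do show that any faster guarantee must use properties of the data distribution.

## References

- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
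- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
- R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.
- R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49, 2021.
- S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
- V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.
- J. Kim, D. Kwon. Statistical inference for adversarial training: central limit theorems via optimal transport. arXiv:2609.22240, 2026.
- J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.
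- S. Mahloujifar, D. I. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019a.
- S. Mahloujifar, X. Zhang, M. Mahmoody, D. Evans. Empirically measuring concentration: fundamental limits on intrinsic robustness. *NeurIPS*, 2019b.
- T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181, 2021.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2022.
- R. Ozawa, T. Shioya. Limit formulas for metric measure invariants and phase transition property. arXiv:1402.6831, 2014.
- V. Pestov. An axiomatic approach to intrinsic dimension of a dataset. *Neural Networks* 21, 2008.
- J. Prescott, X. Zhang, D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. *ICLR*, 2021.
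- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
- G. Walther. Granulometric smoothing. *Ann. Statist.* 25, 1997.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
- X. Zhang, D. Evans. Understanding intrinsic robustness using label uncertainty. *ICLR*, 2022.

## A Proofs of the Results in Section 3

### A.1 Proof of Theorem 3.2

Let $\bar m=2^{\lfloor\log_2m\rfloor}$, and let $J\ge0$ be the largest integer with $2^{J(a+1)}\le\bar m$. Put $\gamma_j=2^{1-j}\epsilon_1$ and
$$\theta_0=0,\qquad\theta_j=\big(2^{j(a+1)}/\bar m\big)^{1/2}\quad(1\le j\le J),\qquad\theta_{J+1}=1.$$
Define $\Gamma$ by $\Pr[\Gamma=\gamma_j]=\theta_{j+1}-\theta_j$ for $0\le j\le J$. In each of the three ranges of $a$,
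$$\sigma:=\bar m^{-1/2}\sum_{j=1}^J2^{j(a-1)/2}=O(\eta_m).$$
Therefore $\mathbb E\Gamma\le\gamma_J+\sum_{j=1}^J\theta_j\gamma_{j-1}=O(m^{-1/(a+1)}+\sigma)=O(\eta_m)$.

Let $\mathcal V_j$ consist of all sets $D_j\setminus(D_1\cup\dots\cup D_{j-1})$ with $D_i\in\mathcal D(\gamma_i)$. Then $\log|\mathcal V_j|=O(2^{ja})$. Define
$$\xi=\sum_{j=1}^J\ \max_{V\in\mathcal V_j}\big((1-\theta_j)\mu(V)-\hat\mu(V)\big)_+.$$
For a fixed set $V$ and $\theta>0$, the inequality $1-e^{-2\theta}\ge2\theta(1-\theta)$ gives
$$\mathbb E\,e^{-2\theta m\hat\mu(V)}\le e^{-2\theta(1-\theta)m\mu(V)}.$$
By Markov's inequality, $(1-\theta)\mu(V)-\hat\mu(V)$ exceeds $y/(2\theta m)$ with probability at most $e^{-y}$. Take $y=\log|\mathcal V_j|+j+x$ at level $j$ and apply a union bound. With probability at least $1-e^{-x}$,
$$\xi\le\sum_{j=1}^J\frac{\log|\mathcal V_j|+j+x}{2\theta_jm}=O(\sigma+x/\sqrt m).$$

It remains to prove (1). Given $E$ and $\epsilon$, choose $D_j\in\mathcal D(\gamma_j)$ with $E_{\epsilon-\gamma_j}\subseteq D_j\subseteq E_\epsilon$. Let $U_0=\emptyset$ and $U_j=D_1\cup\dots\cup D_j$. Then $E_{\epsilon-\gamma_j}\subseteq U_j\subseteq E_\epsilon$, also for $j=0$ because $\gamma_0>\epsilon$. Summation by parts gives
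$$\hat\mu(E_\epsilon)+\xi\ \ge\ \sum_{j=1}^J(1-\theta_j)\,\mu(U_j\setminus U_{j-1})=\sum_{j=0}^J(\theta_{j+1}-\theta_j)\,\mu(U_j)\ \ge\ \mathbb E_\Gamma\,\mu(E_{\epsilon-\Gamma}).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.4

Since $h\le h_{\hat{\mathcal G}}$, both $|\hat h-h|$ and $h_{\hat{\mathcal G}}-h$ are at most
$$(\hat h-h)_++(h_{\hat{\mathcal G}}-\hat h)_+.$$
We bound the two terms separately.

**The first term.** Fix $(\alpha,\epsilon)$ and put $\omega(t)=h(\alpha+t,\epsilon)-h(\alpha,\epsilon)+t$. Apply Hoeffding's inequality to a nearly optimal set for $h(\alpha+t,\epsilon)$ and to its expansion. Letting the suboptimality tend to zero gives
$$\Pr[\hat h(\alpha,\epsilon)-h(\alpha,\epsilon)>\omega(t)]\le2e^{-2mt^2}.\tag{3}$$
If $\alpha+t>1$, the event is empty. Splitting at the values $t=j/\sqrt m$, we get
$$\mathbb E\big(\hat h(\alpha,\epsilon)-h(\alpha,\epsilon)\big)_+\le\sum_{j\ge0}2e^{-2j^2}\,\omega\big((j+1)/\sqrt m\big).\tag{4}$$
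Shifting a monotone $[0,1]$-valued function by $t$ changes it by at most $t$ in $L^1$. Thus $\int_0^1\omega(t)\,d\alpha\le2t$, and $\mathbb E\|(\hat h-h)_+\|_I=O(m^{-1/2})$.

**The second term.** Let $Q=[0,1]^2\times I$. A *down-set* is a subset of $Q$ closed under decreasing coordinates. Such sets are Lebesgue measurable. For probability measures $\rho,\rho'$, define the down-set
$$\mathcal R(\rho,\rho';\mathcal G)=\{(\alpha,\beta,\epsilon)\in Q:\ \exists E\in\mathcal G,\ \rho(E)\ge\alpha,\ \rho'(E_\epsilon)\le1-\beta\},$$
again omitting $\mathcal G$ when it contains all Borel sets. Integrating first in $\beta$ shows that
$$\|(h_{\hat{\mathcal G}}-\hat h)_+\|_I=\mathrm{vol}\big(\mathcal R(\hat\mu,\hat\mu)\setminus\mathcal R(\mu,\mu;\hat{\mathcal G})\big).\tag{5}$$

For a down-set $\mathcal R$, let $f_{\mathcal R}(\alpha,\epsilon)=\sup\{\beta:(\alpha,\beta,\epsilon)\in\mathcal R\}$ for $\epsilon\in I$, with $\sup\emptyset=0$. Set $f_{\mathcal R}=1$ for $\epsilon<\epsilon_0$. This function is nonincreasing in both arguments. Define
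$$T_2\mathcal R=\{(\alpha,\beta,\epsilon)\in Q:\ \beta\le\mathbb E_\Gamma f_{\mathcal R}(\alpha,\epsilon-\Gamma-2\tau)+\xi\}.$$
Define $g_{\mathcal R}(\beta,\epsilon)$ and $T_1\mathcal R$ in the same way, with the roles of $\alpha$ and $\beta$ exchanged. Each $T_i\mathcal R$ is a down-set containing $\mathcal R$, and it increases with $\mathcal R$, $\tau$ and $\xi$. The shift bound, applied in $\epsilon$, gives
$$\mathrm{vol}(T_i\mathcal R\setminus\mathcal R)\le\mathbb E\Gamma+2\tau+(\epsilon_1-\epsilon_0)\xi.\tag{6}$$

We claim that
$$\mathcal R(\mu,\hat\mu;\hat{\mathcal G})\subseteq T_2\mathcal R(\mu,\mu;\hat{\mathcal G}),\qquad\mathcal R(\hat\mu,\hat\mu)\subseteq T_1\mathcal R(\mu,\hat\mu;\hat{\mathcal G}).\tag{7}$$

For the first inclusion, let $E\in\hat{\mathcal G}$ witness the membership of $(\alpha,\beta,\epsilon)$, and write $f=f_{\mathcal R(\mu,\mu;\hat{\mathcal G})}$. By (1) and $\mu(E)\ge\alpha$,
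$$\beta\le\mathbb E_\Gamma[1-\mu(E_{\epsilon-\Gamma})]+\xi\le\mathbb E_\Gamma f(\alpha,\epsilon-\Gamma)+\xi\le\mathbb E_\Gamma f(\alpha,\epsilon-\Gamma-2\tau)+\xi.$$

For the second, let $E$ witness $(\alpha,\beta,\epsilon)\in\mathcal R(\hat\mu,\hat\mu)$, and let $r$ be the largest grid point not exceeding $\epsilon$. The set $S\setminus E_\epsilon$ has empirical measure at least $\beta$, and its $r$-expansion misses $E$. So $B=B(\lceil\beta m\rceil,r)$ satisfies $\hat\mu(B)\ge\beta$ and $\hat\mu(B_r)\le1-\alpha$. By (1),
$$\alpha\le\mathbb E_\Gamma[1-\mu(B_{r-\Gamma})]+\xi.$$
With $g=g_{\mathcal R(\mu,\hat\mu;\hat{\mathcal G})}$, it now suffices to show that for every $\gamma\ge0$,
$$1-\mu(B_{r-\gamma})\le g(\beta,\epsilon-\gamma-2\tau).$$
This is trivial if $\epsilon-\gamma-2\tau<\epsilon_0$. Otherwise choose a grid point $r'\in[\epsilon-\gamma-2\tau,\,r-\gamma]$, and let $F=\mathcal X\setminus B_{r'}\in\hat{\mathcal G}$. Since $F_{r'}$ misses $B$, we have $\hat\mu(F_{r'})\le1-\beta$. Hence
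$$1-\mu(B_{r-\gamma})\le\mu(F)\le g(\beta,r')\le g(\beta,\epsilon-\gamma-2\tau),$$
which proves (7).

By (5), (6) and (7),
$$\|(h_{\hat{\mathcal G}}-\hat h)_+\|_I\le2\,\mathbb E\Gamma+4\tau+2(\epsilon_1-\epsilon_0)\xi.$$
The expectation of the right side is $O(\eta_m)$ by Theorem 3.2. $\blacksquare$

### A.3 Proof of Theorem 3.6

**Part 1.** For $2^k\le m<2^{k+1}$, the law of $\Gamma$ is fixed and $\tau\le\tau_k:=(\epsilon_1-\epsilon_0)2^{-k}$. Take $x=2\log m$ in Theorem 3.2. By the Borel–Cantelli lemma, almost surely $\xi\le\delta_k:=C'k\,\eta_{2^k}$ for all large $m$, for a suitable constant $C'$.

Let $\mathcal R_k=T_1T_2\mathcal R(\mu,\mu)$, where the operators use $\tau_k,\delta_k$ in place of $\tau,\xi$. This set is deterministic. By (6), the nonnegative function $\Delta_k=f_{\mathcal R_k}-(1-h)$ has $\|\Delta_k\|_I=O(\delta_k)$. So $\sum_k\Delta_k/(k^2\delta_k)$ is integrable, and $\Delta_k=O(k^2\delta_k)$ at almost every point. By (7), almost surely $\mathcal R(\hat\mu,\hat\mu)\subseteq\mathcal R_k$ for all large $m$. At almost every point we therefore have
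$$h-\hat h\le\Delta_k=O(\eta_m\log^3m).$$

For the other direction, $h(\cdot,\epsilon)$ is monotone and hence differentiable at almost every $\alpha$. At such points $\omega(t)=O(t)$. Apply (3) with $t=\sqrt{(\log m)/m}$, and then the Borel–Cantelli lemma.

**Part 2.** Here $\omega(t)=O(t)$, so (4) gives $\mathbb E(\hat h-h)_+=O(m^{-1/2})$.

For the other direction, there are constants $0<\kappa\le1\le\Lambda$ such that
$$h(\alpha+x,\epsilon-t)\ge h(\alpha,\epsilon)-\Lambda t+\min(\kappa x,\Lambda x)\qquad(t\ge0,\ \ 0\le\alpha+x\le1).\tag{8}$$
Indeed, differentiability and $\partial_\alpha h>0$ give (8) for $|x|,t\le\rho$, for some $\rho>0$. After decreasing $\kappa$, monotonicity in $\alpha$ extends it to $x>\rho$, $t\le\rho$. In the remaining cases the right side is nonpositive once $\Lambda\ge2/\rho$. We may also assume $\Lambda(\epsilon-\epsilon_0)\ge2$.

Let $A\subseteq S$ attain $\hat h(\alpha,\epsilon)$. Put
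$$B=S\setminus A_\epsilon,\qquad A^\gamma=\mathcal X\setminus B_{\epsilon-\gamma},\qquad x_\gamma=\mu(A^\gamma)-\alpha.$$
Since $B_\epsilon$ misses $A$, inequality (1) gives $\mathbb E_\Gamma x_\Gamma\ge-\xi$.

Let $\Delta=h(\alpha,\epsilon)-\hat h(\alpha,\epsilon)-\Lambda\mathbb E\Gamma-\xi$, and suppose $\Delta>0$. For $0\le\gamma\le\epsilon-\epsilon_0$, the set $(A^\gamma)_{\epsilon-\gamma}$ misses $B$. Applying (1) to this set gives
$$\hat h(\alpha,\epsilon)\ge\mathbb E_\Gamma h(\alpha+x_\gamma,\epsilon-\gamma-\Gamma)-\xi.$$
By (8), $\min(\kappa x_\gamma,\Lambda x_\gamma)\le\Lambda\gamma-\Delta$. Whichever term is the minimum,
$$x_\gamma\le\Lambda\gamma/\kappa-\Delta/\Lambda.$$
This also holds for $\gamma>\epsilon-\epsilon_0$, where the right side is at least 1. Averaging over $\gamma=\Gamma$ yields $\Delta\le\Lambda\xi+\Lambda^2\mathbb E\Gamma/\kappa$, which is trivially true when $\Delta\le0$ as well. Taking expectations completes the proof. $\blacksquare$

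### A.4 Proof of Theorem 3.7

First, $\hat\gamma\to0$ almost surely. For $\gamma>0$, separability provides finitely many balls of radius $\gamma/2$, each of positive measure, whose union has measure above $1-\gamma/2$. Outside events whose probabilities are summable in $m$, the set $Z$ meets each ball and the union has empirical measure at least $1-\gamma$. Then $\hat\gamma\le\gamma$.

**Lower bound.** Let $k=\lceil\sqrt m\rceil$, and let $W_1,\dots,W_k$ be the Voronoi cells of $Z$, with ties broken by index. For each $T\subseteq\{1,\dots,k\}$, the sets $Z_\gamma\cap\bigcup_{i\in T}W_i$ are nested in $\gamma$.

Condition on $Z$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical measure of the other $m-k$ points deviates from $\mu$ by more than $t$ on one such nested family with probability at most $2e^{-2(m-k)t^2}$. For $t=m^{-1/4}$, this bound remains summable after multiplication by $2^k$. So almost surely, for large $m$, the measures $\hat\mu$ and $\mu$ differ by at most $\delta_m=m^{-1/4}+k/m$ on all of these sets.

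Let $A\subseteq S$ attain $v_m=\hat h(\alpha,\epsilon+4\hat\gamma)$, and put $B=S\setminus A_{\epsilon+4\hat\gamma}$. Let $A'$ and $B'$ be the unions of the sets $W_i\cap Z_{\hat\gamma}$ that meet $A$ and $B$, respectively. Each of those sets has diameter at most $2\hat\gamma$, so $A'_\epsilon$ misses $B'$. Moreover,
$$\mu(A')\ge\alpha-\hat\gamma-\delta_m,\qquad\mu(B')\ge1-v_m-\hat\gamma-\delta_m.$$
Thus $v_m\ge h(\alpha-\hat\gamma-\delta_m,\epsilon)-\hat\gamma-\delta_m$, and continuity gives $\liminf v_m\ge h(\alpha,\epsilon)$.

**Upper bound.** Fix a small $t>0$. By inner regularity, there is a compact $F$ with $\mu(F)\ge\alpha+t$ and $\mu(F_\epsilon)\le h(\alpha+2t,\epsilon)+t$. Compactness gives $\bigcap_{r>0}F_{\epsilon+r}=F_\epsilon$, so $\mu(F_{\epsilon+r})\le\mu(F_\epsilon)+t$ for some $r>0$. Almost surely, for large $m$, we have $4\hat\gamma\le r$, $\hat\mu(F)\ge\alpha$, and $\hat\mu(F_{\epsilon+r})\le\mu(F_{\epsilon+r})+t$. Hence $\limsup v_m\le h(\alpha+2t,\epsilon)+3t$. Let $t\to0$ along a sequence. $\blacksquare$

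### A.5 Proof of Corollary 3.8

The law of $\Gamma$ does not depend on the distribution. Applying (1) to each class therefore gives
$$\widehat{\mathrm{Opt}}(\epsilon)\ge\mathbb E_\Gamma\mathrm{Opt}(\epsilon-\Gamma)-(\xi_0+\xi_1)/2.$$
Evaluating a fixed, nearly optimal set on the samples gives $\mathbb E(\widehat{\mathrm{Opt}}(\epsilon)-\mathrm{Opt}(\epsilon))_+\le m^{-1/2}$. The function $\mathrm{Opt}$ is monotone with values in $[0,1]$, so the first claim follows from the shift bound. At each point of differentiability, $\mathrm{Opt}(\epsilon)-\mathrm{Opt}(\epsilon-t)=O(t)$ for all $t\ge0$. This gives the second claim. $\blacksquare$

### A.6 Proof of Theorems 3.9 and 3.10

Let $s$ and $a$ be as in (2). Write $\|\cdot\|$ for the $\ell_p$ norm and $|\cdot|$ for the Euclidean norm. Constants depend on $n$, $p$ and $I$. We use two published facts.

- **Smoothness of $\ell_p$** (Lindenstrauss and Tzafriri, 1979, Section 1.e). If $\|y\|=1$, then $\|y+w\|+\|y-w\|\le2+C\|w\|^s$ for all $w$. For $s=1$ this is the triangle inequality.
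- **Entropy of convex functions** (Bronshtein, 1976). For $0<\delta\le L$, the convex $L$-Lipschitz functions $[-1,1]^k\to[-L,L]$ have a $\delta$-net in the supremum norm of log-cardinality at most $C_k(L/\delta)^{k/2}$.

**Reduction.** We may take expansions in $\mathbb R^n$ and intersect with the cube at the end. For $\gamma\le\epsilon_0$, the set $E'=E_{\epsilon-\epsilon_0}$ satisfies $E'_{\epsilon_0}=E_\epsilon$ and $E'_{\epsilon_0-\gamma}=E_{\epsilon-\gamma}$, and it lies in a fixed bounded region. Rescale so that $\epsilon_0=1$, and cover this region by $O(1)$ balls of radius $1/2$.

Expansion commutes with unions, so it suffices to prove the following for small $\delta$. There is a family of Borel sets, of log-cardinality $O(\delta^{-a})$, such that every nonempty $E\subseteq\{\|e\|\le1/2\}$ satisfies $E_{1-C\delta}\subseteq D\subseteq E_1$ for some member $D$. Larger values of $\gamma$ can reuse the family for a smaller value.

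**A one-sided Taylor bound.** For $\|e\|\le1/2$, the function $t\mapsto\|x-te\|-t$ on $\mathbb R$ has all its difference quotients in $[-3/2,-1/2]$. Let $g_e(x)$ be its unique zero. Then $g_e$ is positively homogeneous, and $\frac23\|x\|\le g_e(x)\le2\|x\|$.

Fix $x$ with $\|x\|_\infty=1$. Put $t=g_e(x)\ge2/3$ and $y=x-te$, and let $\varphi$ be a linear functional of norm 1 with $\varphi(y)=\|y\|=t$. Since $\|y-w\|\ge t-\varphi(w)$, smoothness gives
$$\|y+w\|\le t+\varphi(w)+C\|w\|^s.$$
Define $\ell(v)=\varphi(v)/(1+\varphi(e))$, so that $|\ell(v)|\le2\|v\|$. The vector $w=v-\ell(v)e$ satisfies $\varphi(w)=\ell(v)$ and $\|w\|\le2\|v\|$. Consequently
$$\|x+v-(t+\ell(v))e\|-(t+\ell(v))\le C\|v\|^s.$$
The bound on difference quotients now yields
$$g_e(x+v)\le g_e(x)+\ell(v)+C|v|^s\qquad\text{for all }v.\tag{9}$$

**Approximation by convex functions.** Let $G=\inf_{e\in E}g_e$ and $\Lambda=\delta^{1-2/s}\ge1$. Comparing $|v|$ with $\delta^{1/s}$ shows that $|v|^s\le\delta+\Lambda|v|^2$.

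Fix a facet $P$ of $[-1,1]^n$. For each $x\in P$, choose $e\in E$ with $g_e(x)\le G(x)+\delta$, and let $\ell_x$ be the functional in (9). For all $z\in P$,
$$G(z)\le q_x(z):=G(x)+\ell_x(z-x)+C_1\delta+C_1\Lambda|z-x|^2.$$
Thus $\tilde G=\inf_{x\in P}q_x$ satisfies $G\le\tilde G\le G+C_1\delta$ on $P$.

The function $C_1\Lambda|z|^2-\tilde G(z)$ is a supremum of affine functions. It is therefore convex, and its supremum norm and Lipschitz constant on $P$ are $O(\Lambda)$. By Bronshtein's theorem, these functions have a $\delta$-net, independent of $E$, of log-cardinality
$$O\big((\Lambda/\delta)^{(n-1)/2}\big)=O(\delta^{-a}).$$

If $f$ is the approximating member of the net, put $\Phi=C_1\Lambda|z|^2-f+2\delta$. Since $G\ge2/3$ on $P$,
$$G<\Phi\le(1+C_2\delta)G.$$
Do this on all $2n$ facets, assigning shared points to the first facet that contains them. Extend $\Phi$ by positive homogeneity, and let $D=\{\Phi\le1\}$. There are $\exp(O(\delta^{-a}))$ possible sets $D$.

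If $x\in D$, then $g_e(x)<1$ for some $e\in E$, so $\|x-e\|<1$. Conversely, if $\|x-e\|\le1-\frac32C_2\delta$ for some $e\in E$, then $g_e(x)\le1-C_2\delta$, so $\Phi(x)\le1$. Hence $E_{1-3C_2\delta/2}\subseteq D\subseteq E_1$. $\blacksquare$

## B Proofs of the Results in Section 4

### B.1 The Hard Distributions

There are a unit vector $u$ and a hyperplane $H$ through the origin such that
$$\|tu+v\|\ge t+\frac{\|v\|^s}{4n}\qquad(0\le t\le1,\ \ v\in H,\ \ \|v\|\le1).\tag{10}$$
In each of the following cases we take $H=u^\perp$.

- For $p\le2$, let $u$ be a coordinate vector. Then $\|v\|^p=\|tu+v\|^p-t^p\le4(\|tu+v\|-t)$.
- For $2<p<\infty$, let $u=n^{-1/p}(1,\dots,1)$. Then $\|tu+v\|^2\ge n^{2/p-1}|tu+v|^2\ge t^2+\|v\|^2/n$, and $\|tu+v\|+t\le3$.
- For $p=\infty$, let $u=(1,\dots,1)$. The coordinates of $v$ sum to zero, so one of them is at least $\|v\|/(n-1)$.

Let $x_*$ be the center of the cube, and write $\langle t,v\rangle$ for the point $x_*+(t-\epsilon_0/2)u+v$. Put
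$$w=\tfrac1{20}\min(\epsilon_0,1-\epsilon_0),\qquad\lambda=\min\Big(\frac{w^s}{8n},\ \epsilon_1-\epsilon_0\Big),\qquad c_1=w^{n-1}(4n)^{-a}.$$
The construction has three parameters: an integer $R\ge20$, a spacing $0<\gamma\le\lambda/R$, and a positive integer $K\le c_1\gamma^{-a}$. By a volume argument, there are $v_1,\dots,v_K\in H$ with $\|v_i\|\le w$ and $\|v_i-v_j\|^s\ge4n\gamma$ for $i\ne j$. Also choose $v_0\in H$ with $\|v_0\|=2w$.

Given an array $U_{ik}\ge0$, with $1\le i\le K$ and $0\le k<R$, define a measure $\nu$ as follows.

| Side | Location | Mass |
|---|---|---|
| left | $x_i=\langle-\gamma,v_i\rangle$ | $4/K$ each |
| left | $y_i=\langle0,v_i\rangle$ | $1/(KR)$ each |
| left | segment $\langle t,v_0\rangle$, $-\lambda\le t\le\lambda$ | 2, spread uniformly |
| right | $z_{ik}=\langle\epsilon_0+k\gamma,v_i\rangle$ | $U_{ik}/(KR)$ |
| right | segment $\langle t,v_0\rangle$, $\epsilon_0\le t\le\epsilon_0+2\lambda$ | 2, spread uniformly |

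All these points lie in the cube, and each side has diameter at most $2\lambda+3w<\epsilon_0$. The total mass is $N=8+1/R+\bar U$, where $\bar U$ is the average of the array. Let $\mu=\nu/N$.

Call $U$ *$k$-good* if $|\bar U-1|\le1/20$ and $\sum_{l<k}U_{il}\le4R$ for every $i$. In that case $8.9\le N\le9.1$.

**Lemma B.1.** *Let $0\le k<R$, let $U$ be $k$-good, let $\alpha\in[0.6,0.65]$, and let $\epsilon_0+k\gamma\le\epsilon<\epsilon_0+(k+1)\gamma$. Put*
$$\Theta=1+\frac1R+\frac{\epsilon-\epsilon_0}\lambda+\frac1{KR}\sum_i\sum_{l<k}U_{il}.$$
*For each $T\subseteq\{1,\dots,K\}$, the minimum of $\mu(E_\epsilon)$ over Borel sets with $\mu(E)\ge\alpha$ and $\{i:y_i\in E\}=T$ is*
$$F(T)=\alpha+\frac1N\Big(\Theta+\frac1{KR}\sum_{i\in T}(U_{ik}-1)\Big).$$
*In particular,*
$$h(\alpha,\epsilon)=\alpha+\frac1N\Big(\Theta-\frac1{KR}\sum_i(1-U_{ik})_+\Big).\tag{11}$$

*Proof.* We first determine which left points are within $\epsilon$ of which right points. The point $x_i$ reaches $z_{il}$ exactly when $l<k$, and $y_i$ reaches $z_{il}$ exactly when $l\le k$. By (10), neither reaches $z_{jl}$ if $j\ne i$ and $l\ge k$. Again by (10), each segment is at distance at least $\epsilon_0-\lambda+w^s/(4n)\ge\epsilon_0+\lambda>\epsilon$ from the atoms on the opposite side.

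To attain $F(T)$, let $E$ consist of all the $x_i$, the $y_i$ with $i\in T$, and the part of the left segment with parameter in $[-\lambda,t]$, where
$$t/\lambda=\alpha N-5-|T|/(KR).$$
Since $5.34\le\alpha N\le5.92$, we have $t\in[0,\lambda]$. Then $\nu(E)=\alpha N$, and
$$\nu(E_\epsilon)=6+\frac1R+\frac{t+\epsilon-\epsilon_0}\lambda+\frac1{KR}\Big(\sum_i\sum_{l<k}U_{il}+\sum_{i\in T}U_{ik}\Big)=NF(T).$$

For the lower bound, we may assume that $E$ lies in the union of the two sides. The right side has mass less than $4<\alpha N$. So $E$ meets the left side, and $E_\epsilon$ contains that side, which has mass $6+1/R$. If $E$ also meets the right side, then $\mu(E_\epsilon)=1\ge F(T)$.

Otherwise, consider each line $\{\langle t,v_i\rangle:t\in\mathbb R\}$ for $0\le i\le K$. Let $b_i$ be the $\nu$-mass of $E_\epsilon$ on the right part of this line, minus the $\nu$-mass of $E$ on the left part. Then
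$$\nu(E_\epsilon)-\nu(E)=6+\frac1R+\sum_{i=0}^Kb_i.$$
If $E$ meets the left segment and $t$ is the supremum of its parameters there, then
$$b_0\ge\frac{t+\epsilon-\epsilon_0}\lambda-\frac{t+\lambda}\lambda=\frac{\epsilon-\epsilon_0}\lambda-1.$$
The last expression is negative, so the bound also holds if $E$ misses the segment. For $i\ge1$, if $E$ contains $x_i$ or $y_i$, then
$$b_i\ge\frac1{KR}\sum_{l<k}U_{il}-\frac4K+\mathbf 1[i\in T]\,\frac{U_{ik}-1}{KR}.$$
If $E$ contains neither, then $b_i\ge0$, and the same bound holds because $U$ is $k$-good. Summing these bounds and using $\nu(E)\ge\alpha N$ gives $\mu(E_\epsilon)\ge F(T)$. $\blacksquare$

**Poisson sampling.** Since $N\ge8$, a Poisson process with intensity $m\nu$ has at least $m$ points with probability $1-o(1)$, uniformly in $U$. On that event, $m$ of its points, chosen in random order, form an i.i.d. sample from $\mu$. The only part of the process that depends on $U$ is the array of independent counts
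$$Y_{ik}\sim\mathrm{Poisson}\big(mU_{ik}/(KR)\big).$$
At a cost of $o(1)$ in each probability, we may therefore assume that the procedure is a randomized function of $Y$.

### B.2 Proof of Theorem 4.1

Take $\gamma=\lambda/R$ and $K=\lfloor c_1\gamma^{-a}\rfloor$, where $R\ge20$ is the least integer with $KR\ge40m$. Then $R\asymp m^{1/(a+1)}$ and $K\asymp m^{a/(a+1)}$.

Let the $U_{ik}$ be independent and uniform on $\{0,2\}$. With probability $1-o(1)$, the array is $k$-good for every $k$. We can write $Y_{ik}=U_{ik}W_{ik}/2$, where the $W_{ik}$ are independent Poisson variables of mean $2m/(KR)\le1/20$, independent of $U$.

Fix $(\alpha,\epsilon)\in[0.6,0.65]\times[\epsilon_0,\epsilon_0+\lambda)$, and let $k$ be as in Lemma B.1. Say that a set $E$ *errs at $i$* if $\mathbf 1[y_i\in E]\ne\mathbf 1[U_{ik}=0]$. By the lemma, if $U$ is $k$-good and $\mu(E)\ge\alpha$, then
$$\mu(E_\epsilon)-h(\alpha,\epsilon)\ge\frac{\#\{i:E\text{ errs at }i\}}{NKR}.$$

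Let $O=\{i:W_{ik}=0\}$. By Markov's inequality, $|O|\ge K/2$ with probability at least $0.9$. Condition on $W$, $Y$ and the randomness of the procedure, with $|O|\ge K/2$. The collection $\mathcal G$ is then fixed, while the $U_{ik}$ with $i\in O$ remain independent and uniform. By Hoeffding's inequality, a given set errs at fewer than $K/8$ indices with probability at most $e^{-K/16}$.

We may add $\mathcal X$ to $\mathcal G$ without changing $h_{\mathcal G}$. For small $c$, the collection still has at most $e^{K/32}$ members. A union bound shows that, with probability at least $0.9-o(1)$,
$$h_{\mathcal G}(\alpha,\epsilon)-h(\alpha,\epsilon)\ge\frac1{80R}.$$
This is uniform over the rectangle of pairs $(\alpha,\epsilon)$, which has area $\lambda/20$. Integrating shows that the expected loss under the prior is $\Omega(1/R)$. The same bound therefore holds for some fixed $U$. $\blacksquare$

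### B.3 Proof of Theorem 4.2

For the bound $m^{-1/2}$, place masses $q$ and $1-q$ at two points at distance 1, where $q\in[1/4,1/2]$. Then $h(\alpha,\epsilon)=q$ for $0<\alpha\le1/4$ and $0\le\epsilon<1$. By Pinsker's inequality, the laws of the sample for $q=1/4$ and $q=1/4+1/(10\sqrt m)$ are at total variation distance at most $1/2$. Every estimator therefore has expected loss $\Omega(m^{-1/2})$ for one of them. This proves the theorem for $a\le1$.

For $a>1$ we use the following construction of Wu and Yang (2019), with a proof included for completeness.

**Lemma B.2.** *Let $L\ge1$ be an integer and $M=1+10L^2$. There are random variables $U,U'$ with values in $\{0\}\cup[1,M]$, with mean 1 and equal first $L$ moments, such that $|\Pr[U=0]-\Pr[U'=0]|\ge1/4$.*

*Proof.* Suppose a polynomial $P$ of degree at most $L$ were within $1/8$ of $1/x$ on $[1,M]$. Markov's inequality for polynomials would give $|P'|\le2L^2\cdot\frac98/(M-1)<1/4$ there. This contradicts $P(1)-P(2)\ge1/4$.

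By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm 1 on $[1,M]$ annihilates these polynomials and gives $1/x$ an integral of at least $1/8$. Twice its positive and negative parts are probability measures $\pi,\pi'$ with equal first $L$ moments. Their integrals of $1/x$ differ by at least $1/4$. Give $U$ the law $x^{-1}\pi(dx)$ on $[1,M]$, with the remaining mass at 0, and define $U'$ from $\pi'$ in the same way. Since $\mathbb EU^j=\int x^{j-1}d\pi$ for $j\ge1$, all the claims follow. $\blacksquare$

Let $L=\lceil2\log_2m\rceil$. Take $\gamma=\lambda/R$ and $K=\lfloor c_1\gamma^{-a}\rfloor$, where $R\ge20$ is the least integer with $KR\ge120mL$. Then $KR\asymp m\log m$ and $R\asymp(m\log m)^{1/(a+1)}$. Consider two priors, under which the entries of the array are i.i.d. copies of $U$ and of $U'$, respectively.

**The priors cannot be distinguished.** Each Poisson mean is at most $b=mM/(KR)\le11L/120$, so $2eb/L\le1/2$. Expand $e^{-x}x^j/j!$ in powers of $x$. Terms of degree at most $L$ have the same expectation under both priors. The two laws of one count are therefore at $\ell_1$ distance at most
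$$\sum_{j+l>L}\frac{b^{j+l}}{j!\,l!}=\sum_{q>L}\frac{(2b)^q}{q!}\le\sum_{q>L}\Big(\frac{2eb}q\Big)^q\le2^{-L}.$$
Hence the two laws of $Y$ are at total variation distance at most $KR\,2^{-L}=o(1)$.

**The values are separated.** Fix $(\alpha,\epsilon)\in[0.6,0.65]\times[\epsilon_0,\epsilon_0+\lambda)$ and the corresponding $k$. Each entry has variance at most $M$. So $\Theta$ and $N$ have standard deviation at most
$$\sqrt{M/(KR)}=O\big(\sqrt{(\log m)/m}\big)=o(1/R),$$
where the last step uses $a>1$. Their means are the same under both priors.

By Hoeffding's inequality, some row sum exceeds $4R$ with probability at most $Ke^{-18R/M^2}=o(1)$. Thus the array is $k$-good with probability $1-o(1)$. Also $(1-U_{ik})_+=\mathbf 1[U_{ik}=0]$, and the average of these indicators over $i$ has variance at most $1/K$. By (11) and Chebyshev's inequality, with probability $1-o(1)$,
$$h(\alpha,\epsilon)=\alpha+\frac{\mathbb E\Theta-\Pr[U_{ik}=0]/R}{9+1/R}+o(1/R).$$

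The main terms under the two priors differ by at least $1/(40R)$. Consider the test that selects the prior whose main term is closer to $\tilde h(\alpha,\epsilon)$. Under the equal mixture of the priors, this test fails with probability at least $1/2-o(1)$. Consequently
$$\Pr\Big[|\tilde h(\alpha,\epsilon)-h(\alpha,\epsilon)|\ge\frac1{100R}\Big]\ge\frac12-o(1).\tag{12}$$
The mixture does not depend on $(\alpha,\epsilon)$, and all the estimates are uniform over the rectangle. Integrating (12) gives expected loss $\Omega(1/R)$ for some fixed array. $\blacksquare$

### B.4 Proof of Theorem 4.3

Use the construction with $\epsilon_0=\epsilon$ and $\epsilon_1=1$. Take $L=\lceil2\log_2m\rceil$, $R=20$ and $K=6mL$. Choose $\gamma\le\lambda/R$ small enough that $K\le c_1\gamma^{-a}$, and use the two priors of Appendix B.3.

Since $KR=120mL$, the laws of $Y$ are again at total variation distance $o(1)$. Here $k=0$, so the condition on row sums holds automatically and $\Theta$ is constant. The fluctuations of $N$ are $o(1)=o(1/R)$, whatever the value of $a$. Hence (12) holds with $R=20$, and for large $m$ some fixed array gives the stated bound. $\blacksquare$
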